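# THE COMPRESSOR ALLOCATION PROBLEM: A SHORT PROOF OF POLYNOMIAL SOLVABILITY BY ELIMINATION OF WELLS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camponogara, de Castro and Plucenio showed by dynamic programming that $n$ uncapacitated compressors can be optimally allocated to $m$ oil wells in $O(mn^2)$ time. Their hypotheses are that a well accepts any compressor of sufficient pressure, that a higher pressure never serves it more cheaply, and that installation costs are nonnegative. This paper proves the result, under the same hypotheses, from a single reduction: the most demanding well is deleted and its service costs are absorbed into the installation costs. The proof needs no state space, auxiliary graph, or duality. It yields an algorithm that takes $O(mn)$ arithmetic operations and $O(m+n)$ working memory.

## 1. MOTIVATION

A gas-lifted oil well must receive gas at a prescribed pressure. A compressor of higher pressure can supply it, but wastes energy in doing so, while each additional compressor must be paid for. Camponogara et al. (2006) modeled this trade-off as a facility location problem, the *compressor allocation problem* (CAP). Their main result, Corollary 2, is that CAP can be solved in polynomial time, namely in $O(mn^2)$ time and $\Theta(mn)$ memory. They asked whether a simpler and faster algorithm exists.

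The underlying structure has a longer history. Sadowski (1959) treated the assortment problem, in which a stronger product may replace a weaker one. He related it to shortest paths and to lot sizing, the problem solved by Wagner and Whitin (1958). Krarup and Bilde (1977) and Jones et al. (1995) gave $O(mn)$ algorithms for structured facility location problems, the latter by a shortest-path method whose applications include substitutable inventories. No novelty is therefore claimed for the $O(mn)$ bound.

The contribution of this paper is the proof. It rests on the fact that exactly one of the compressors able to serve the most demanding well is needed. That well can therefore be treated as a surcharge on those compressors.

## 2. PROBLEM FORMULATION

Let $N=\{1,\dots,n\}$ index the compressors and $M=\{1,\dots,m\}$ the wells. Compressor $j$ delivers pressure $p_j^c$ and costs $a_j$ to install. Well $i$ requires pressure $p_i^w$, so it can be served by the compressors in
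$$N_i=\{j\in N: p_j^c\ge p_i^w\}.$$
Serving it from $j\in N_i$ costs $c_{ij}$. The problem is

$$P:\quad J=\min\ \sum_{j\in N}a_jy_j+\sum_{i\in M}\sum_{j\in N_i}c_{ij}x_{ij} \tag{1a}$$

subject to

$$x_{ij}\le y_j,\quad i\in M,\ j\in N_i, \tag{1b}$$

$$\sum_{j\in N_i}x_{ij}=1,\quad i\in M, \tag{1c}$$

with all variables in $\{0,1\}$. Once the set $S\subseteq N$ of installed compressors is chosen, each well takes its cheapest option. Thus $J$ is the minimum of

$$f(S)=\sum_{j\in S}a_j+\sum_{i\in M}\ \min_{j\in S\cap N_i}c_{ij}, \tag{2}$$

where an empty minimum is $+\infty$.

**Assumption 1.** The data satisfy:

1. $p_1^c>\dots>p_n^c$;
2. $p_1^w\ge\dots\ge p_m^w$;
3. $p_1^c\ge p_1^w$;
4. $c_{ij}\ge c_{ik}$ whenever $j,k\in N_i$ and $j<k$;
5. $a_j\ge0$ for all $j$.

Items 1–4 are the assumption of Camponogara et al. (2006), and item 5 is invoked in the proof of their Lemma 1. By items 1–3, each $N_i$ is an initial segment of $N$ and

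$$\emptyset\ne N_1\subseteq N_2\subseteq\dots\subseteq N_m. \tag{3}$$

We also allow $m=0$. The conditions on wells are then void, $S=\emptyset$ is optimal, and $J=0$.

## 3. ELIMINATION ALGORITHM

### 3.1 Background

If exactly one item must be chosen from a group, subtracting a constant from all costs in the group does not affect the best choice. This is the cost reduction used by Kuhn (1955) for assignments and by Edmonds (1967) for branchings, and we borrow it here. When all $c_{ij}$ vanish, our step is a local-ratio step in the sense of Bar-Yehuda and Even (1985).

A forward pass that reduces costs, followed by a backward pass that selects facilities, is also the pattern of the greedy algorithms of Kolen (1983) and Hoffman et al. (1985). Those algorithms are justified by linear-programming duality. No result from these works is used below.

### 3.2 Recursive Formulation

Suppose $m\ge1$. Let
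$$u=\min_{j\in N_1}(a_j+c_{1j}),$$
and let $k\in N_1$ attain the minimum. Form $P'$ from $P$ by deleting well 1 and changing the installation costs to

$$a'_j=\begin{cases}a_j+c_{1j}-u,& j\in N_1,\\ a_j,& j\notin N_1.\end{cases} \tag{4}$$

Every $a'_j$ is nonnegative, so $P'$ again satisfies Assumption 1. Moreover, $a'_k=0$. Write $f'$ and $J'$ for the objective (2) and the optimal value of $P'$. The algorithm repeats this reduction until no well remains.

**Elimination Algorithm**

> For $i=1,\dots,m$ do
> &emsp; choose $k_i\in N_i$ minimizing $a_j+c_{ij}$ over $j\in N_i$, and call the minimum $u_i$
> &emsp; set $a_j\leftarrow a_j+c_{ij}-u_i$ for all $j\in N_i$

**Solution Recovery**

> $S\leftarrow\emptyset$
> For $i=m,\dots,1$ do
> &emsp; if $S\cap N_i=\emptyset$, add $k_i$ to $S$

**Lemma 1.** *If Assumption 1 holds and $m\ge1$, then $J=u+J'$.*

*Proof:* If $S$ has exactly one member in $N_1$, that member serves well 1, and (4) gives

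$$f(S)=u+f'(S). \tag{5}$$

It therefore suffices to show that each of $f$ and $f'$ has a minimizer with exactly one member in $N_1$.

Each has a minimizer with at least one: $f$ because well 1 must be served, and $f'$ because $k$ can be added for free. From such a minimizer, discard all members of $N_1$ except the one of largest index. The survivor can serve every well by (3), and does so at least as cheaply as the discarded ones by item 4. Since installation costs are nonnegative, the set is still a minimizer. ■

**Corollary 1.** *Under Assumption 1, $J=u_1+\dots+u_m$ and the recovered set $S$ is optimal for $P$.*

*Proof:* Repeated use of Lemma 1 gives the value. We show by induction on $m\ge1$ that $S$ is optimal and has exactly one member in $N_1$.

The steps with $i\ge2$ are the algorithm applied to $P'$. They give an optimal set for $P'$ with at most one member in $N_1$, because that set is empty if $m=1$ and $N_1\subseteq N_2$ otherwise. If it has none, the last step adds the free compressor $k$. So $S$ is optimal for $P'$ and has exactly one member in $N_1$. By (5), $f(S)=u+J'=J$. ■

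**Corollary 2.** *Under Assumption 1, $P$ is solvable in polynomial time. An optimal solution is found with $O(n+\sum_i|N_i|)\subseteq O(mn)$ arithmetic operations, storing $O(m+n)$ numbers besides the input.*

*Proof:* Each pass spends $O(|N_i|)$ operations on well $i$, as does assigning that well to its cheapest member of $S\cap N_i$. Only the $a_j$, $u_i$, $k_i$ and the solution are stored.

The operations are additions, subtractions and comparisons. With $C=\max|c_{ij}|$ we have $u_i\ge-C$, so each $a_j$ stays nonnegative and grows by at most $2C$ per step. For rational data, all numbers thus have polynomial length. ■

This completes the proof of the main result.

### 3.3 An Illustrative Example

The instance of Camponogara et al. (2006) has four compressors, with $a=(8,6,10,4)$, and four wells. Table 1 lists the service costs. A dash means that $j\notin N_i$.

*Table 1. Service costs $c_{ij}$*

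| $i\backslash j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| 1 | 8 | – | – | – |
| 2 | 6 | 4 | – | – |
| 3 | 10 | 8 | – | – |
| 4 | 6 | 4 | 3 | 1 |

### 3.4 Applying the Elimination Algorithm

*Table 2. The four eliminations*

| $i$ | $a_j+c_{ij}$ for $j\in N_i$ | $u_i$ | $k_i$ | new $a$ |
|---|---|---|---|---|
| 1 | 16 | 16 | 1 | (0, 6, 10, 4) |
| 2 | 6, 10 | 6 | 1 | (0, 4, 10, 4) |
| 3 | 10, 12 | 10 | 1 | (0, 2, 10, 4) |
| 4 | 6, 6, 13, 5 | 5 | 4 | (1, 1, 8, 0) |

Table 2 gives $J=16+6+10+5=37$. The recovery adds compressor 4 at $i=4$ and compressor 1 at $i=3$. Both the value and the set $S=\{1,4\}$ agree with the published solution.

### 3.5 Remarks

Nothing in this subsection is needed for Corollary 2.

*Comparison with earlier proofs.* The original proof introduces $m(n+1)$ restricted problems and a second family of stage problems, and identifies their values by induction.

The shortest-path proof in the tradition of Wagner and Whitin is the simplest earlier one known to us. It has three steps:

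1. Use dominance among facilities to show that some optimal solution divides the clients into consecutive blocks.
2. Define a graph or recursion on blocks and match its optimum with that of the problem.
3. Organize the block costs by partial sums to reach $O(mn)$.

The proof above uses the same dominance, but only within $N_1$, and follows it with the substitution (4). Blocks, block costs and the graph never appear, and the only problem considered is CAP itself. The computed numbers are nevertheless familiar. Since $u_1+\dots+u_i$ is the optimal cost for the first $i$ wells, the $u_i$ are the increments of the classical forward recursion.

*The original recursion.* For completeness, we also verify Lemma 1 of Camponogara et al. (2006), which concerns their particular dynamic program. For $s\in\{0\}\cup N$, let $J_i(s)$ be the optimal cost of serving wells $i,\dots,m$ from compressors of index at least $s$, with $s$ already installed if $s\ge1$.

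At stage $h$ and state $t$, their program buys a set $Y\subseteq N_h\cap\{t+1,\dots,n\}$. It then serves well $h$ from $(Y\cup\{t\})\cap N_h$ and moves to state $\max(Y\cup\{t\})$. Unrolled, its value $\hat J_i(s)$ is the least cost of a run through stages $i,\dots,m$ from state $s$. Their lemma states that $\hat J_i(s)=J_i(s)$ under Assumption 1.

A run buys no compressor twice, so it is a feasible solution of the same cost. Conversely, take a feasible set $S$, containing $s$ if $s\ge1$. At stage $h$, buy the members of $S\cap N_h$ not yet installed. They exceed the current state because the $N_h$ are increasing initial segments. Serve well $h$ from the new state $\max(S\cap N_h)$, which is its cheapest option in $S$ by item 4. This run costs no more than $S$, which proves the equality. The case $(i,s)=(1,0)$ is their Corollary 1.

*The linear relaxation.* Camponogara et al. (2006) suggested that the matrix of (1b)–(1c) might be totally unimodular. The usual odd-cycle obstruction (see Baïou and Barahona, 2006) shows that it need not be. Take $m=n=3$ and $N_i=N$ for all $i$. Keep the six rows (1b) with $i\ne j$, the three rows (1c), and the columns of the $y_j$ and of the $x_{ij}$ with $i\neq j$. Eliminating the $x_{ij}$ leaves the $3\times3$ matrix with zeros on the diagonal and ones elsewhere, so the determinant is $\pm2$.

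Nevertheless, under Assumption 1 the relaxation with variables in $[0,1]$ has value $J$, as is classical for lot sizing (Krarup and Bilde, 1977). The proof of Lemma 1 carries over as follows.

The relaxations of $P$ and $P'$ each have an optimum with $\sum_{j\in N_1}y_j\ge1$, the first by feasibility and the second by setting $y_k=1$. Within $N_1$, keep only the one unit of $y$ lying on the largest indices. A well draws at most one unit from $N_1$ and does so most cheaply from the largest index down, so the cost does not increase.

Once $\sum_{j\in N_1}y_j=1$, the unique way to serve well 1 is $x_{1j}=y_j$, and the two objectives differ by $u$. By induction, the relaxation has value $u_1+\dots+u_m=J$.

## 4. CONCLUSIONS AND FUTURE WORKS

Under Assumption 1, the most demanding well can be removed by adjusting the installation costs, and what remains is a smaller instance of the same problem. This reduction proves that CAP is polynomially solvable, with a number of operations linear in the number of input costs. It also shows that the linear relaxation attains the integer optimum.

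The argument depends on one compressor being able to take over the wells of any number of stronger ones. Whether a comparable reduction exists for restricted forms of compressor capacity is left open.
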